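# HOW MUCH REGRET CAN A FEATURE INTERFACE ADD? SHARP EXPONENTS FOR LINUCB WITH I.I.D. CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling the features of a linear contextual bandit leaves its rewards unchanged and amounts to changing the learner's ridge penalty. Recent work lets an upstream leader choose such a *feature interface*, and proves one $\widetilde O(d\sqrt H)$ regret bound for a softmax LinUCB follower under all interfaces. We determine how far this guarantee can be strengthened on a fixed instance with i.i.d. contexts, measuring regret by its limsup growth exponent. At temperature $\tau_t\propto t^{-1/2}$, if one interface has exponent $r\le1/2$, then every other has exponent at most $1/(3-2r)$, and this is tight. We prove the corresponding tight law for $\tau_t\propto t^{-p}$ with $p<1/2$. For $p>1/2$, and for ordinary LinUCB, the exponents $0$ and $1/2$ can occur on the same instance. The two interfaces may be arbitrarily close. With noiseless rewards and calibration, our examples need only three dimensions and separate expected regret. With sub-Gaussian noise, the separation holds with probability $1-\delta$, in a large dimension that depends on the two interfaces but not on the horizon.

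## 1 INTRODUCTION

A bandit learner often receives its features from a component that it does not control. Anonymous (2027) models this component as a *leader*, which rescales each feature coordinate by a factor in $[\alpha,1]$. The *follower* runs LinUCB with softmax action selection on the rescaled features. The leader pursues its own objective, and the follower is protected by a regret bound of $\widetilde O(d\sqrt H)$ that holds for every rescaling.

This protection concerns the worst case, and on many instances LinUCB does far better. If the follower has polylogarithmic regret on the raw features, must it still have small regret after a slight rescaling?

One might expect so. Rescaling preserves the rewards, the gaps, and the standard diversity condition on optimal features. It changes only the ridge penalty, whose relative weight usually vanishes as data accumulate.

We show that the answer is no, and we quantify the failure exactly. On one fixed instance with i.i.d. contexts and noisy rewards, multiplying every feature by $0.99$ can, with high probability, change the regret of LinUCB from polylogarithmic to $\sqrt H/\mathrm{polylog}(H)$ along an infinite sequence of horizons. Softmax selection at the temperature $t^{-1/2}$ used by Anonymous (2027) limits the damage to $H^{1/3+o(1)}$, and this exponent is attained.

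**Contributions.** All results concern i.i.d. contexts and the confidence schedule of Anonymous (2027).

- For $\tau_t\propto t^{-p}$ with $p\le1/2$, we show that regret exponent $r$ under one interface implies exponent at most $\max\{r,\,p/(1+p-r)\}$ under every interface (Theorem 1).
- In the noiseless case we attain this bound in expectation, with three dimensions and two arms. For $p>1/2$ and for ordinary LinUCB, we separate bounded regret from exponent $1/2$ (Theorem 2).
- Under sub-Gaussian noise we obtain the same exponents with high probability, with three arms and a large fixed dimension. The two interfaces are the identity and a nearby multiple of it, and either can be made the better one (Theorem 3).

## 2 RELATED WORK

**Feature interfaces.** The model, the equivalence between rescaling and diagonal ridge penalties, and the uniform worst-case bound are due to Anonymous (2027), building on Abbasi-Yadkori et al. (2011). That paper also gives one-round examples in which an interface raises or lowers regret. We study growth rates.

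**Instance-dependent regret.** Hao et al. (2020) and Papini et al. (2021) show that LinUCB has bounded regret when gaps are bounded below and the optimal features span the space. Papini et al. show that, with finitely many contexts, this spanning condition is also necessary for sublogarithmic regret. The condition is invariant under invertible linear maps, so it cannot distinguish interfaces. Papini et al. also bound regret under a margin condition, and our Proposition 1 is a routine argument of that kind. Our Lemma 4 adapts their linear growth of the design matrix to tied, non-spanning optimal arms. It uses an inverse-trace potential (see Carpentier et al., 2020, for such potentials). That Boltzmann exploration pays for gaps below its temperature is well known (Cesa-Bianchi et al., 2017).

**Long-run behavior of LinUCB.** Fan et al. (2025) prove stability of the design on the unit ball. For finite action sets with small gaps, Liu et al. (2026) prove convergence to the set of D-optimal designs, which does not depend on the ridge. Persistent dependence on early events has been proved for confidence widths that are too small (Ben Yahmed et al., 2026) and observed under misspecification (Guo & Xu, 2026). Our examples are well specified and use valid confidence sets. We know of no earlier example of this kind in which the ridge parameter changes the regret exponent.

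## 3 PROBLEM FORMULATION

**Instances.** Fix $\lambda,S,\tau_0>0$, $\sigma\ge0$ and $\alpha,\delta_0\in(0,1)$. In round $t$, a context $x_t$ offers $K$ arms with features $\phi(x_t,a)\in\mathbb R^d$. The follower plays an arm with feature $\phi_t$ and observes $Y_t=\theta^\top\phi_t+\xi_t$.

**Assumption 1 (Stationary instance).** *Each context is drawn from one fixed distribution, independently of the past. Features have norm at most $1$, and $\|\theta\|_2<S$. Given the past, the context and the action, $\xi_t$ is centered and $\sigma$-sub-Gaussian.*

**Follower.** An interface is a vector $v\in\mathcal V=[\alpha,1]^d$. Running ridge regression on $v\odot\phi$ is equivalent to using the penalty $\Lambda=\lambda\,\mathrm{Diag}(v)^{-2}$ on the raw features (Anonymous, 2027, Proposition 1). Writing $\|\phi\|_t=\|\phi\|_{A_t^{-1}}$, the follower computes

$$A_t=\Lambda+\sum_{s<t}\phi_s\phi_s^\top,\qquad \widehat\theta_t=A_t^{-1}\sum_{s<t}\phi_sY_s,\qquad q_t(\phi)=\widehat\theta_t^\top\phi+\beta_t\|\phi\|_t .$$

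We use the width from Theorem 2 of that paper,

$$\beta_t=\frac{\sqrt\lambda S}{\alpha}+\sigma\sqrt{2\log\frac{t(t+1)}{\delta_0}+d\log\Big(1+\frac{t-1}{d\lambda}\Big)} .$$

Arms are sampled with probabilities proportional to $\exp(q_t/\tau_t)$, where $\tau_t=\tau_0t^{-p}$ and $p>0$. The value $p=\infty$ denotes ordinary LinUCB, which has $\tau_t=0$ and plays an arm of maximal score.

**Regret exponents.** Let $\Delta_t$ be the mean-reward gap of the arm played in round $t$, and let $R_H(v)=\sum_{t\le H}\Delta_t$. Define

$$\rho(v)=\limsup_{H\to\infty}\frac{\log(1+R_H(v))}{\log H},\qquad \bar\rho(v)=\limsup_{H\to\infty}\frac{\log(1+\mathbb ER_H(v))}{\log H}.$$

For $p\le1/2$ and $r\in[0,1]$, put

$$F_p(r)=\max\Big\{r,\ \frac{p}{1+p-r}\Big\}.$$

This function is strictly increasing. It satisfies $r<F_p(r)<p$ for $r<p$, and $F_p(r)=r$ for $r\ge p$. We call a pair $(r,b)$ *extremal for $p$* in either of two cases:

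- $p\le1/2$, $0\le r<p$ and $b=F_p(r)$;
- $p>1/2$ and $(r,b)=(0,1/2)$.

## 4 THE PROBE-AND-RELAY CONSTRUCTION

Our examples record the choice of interface in the entry $A_{t,11}$. *Probes* convert a small difference in this entry into a large difference in regret. *Relays* preserve the difference when the confidence width grows.

### 4.1 Threshold arms

Take $\theta=-\theta_0e_2$ with $\theta_0>0$. For $u\perp e_2$ and $\Delta\ge0$, let $[u,\Delta]$ denote the feature $u+(\Delta/\theta_0)e_2$, whose mean reward is $-\Delta$. We call $[0,0]$ the *null* arm and $[e_3,0]$ the *clock* arm.

There are two *background* contexts, each of probability $1/3$. All arms equal $e_2$ in the first and $e_3$ in the second. Every other context contains a null or clock arm, which is repeated as needed to give $K$ arms. Unused probability goes to a context with only null arms.

The matrix $A_t$ will be nearly diagonal, so the score of $[u,\Delta]$ will be close to $B_t(u)-\Delta$, where

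$$B_t(u)=\beta_t\Big(\sum_iu_i^2/A_{t,ii}\Big)^{1/2}.$$

Given constants $\kappa_i>0$, put

$$f_i=\sqrt{\kappa_i}\,e_i,\qquad n_{t,i}=A_{t,ii}/\kappa_i,\qquad z_{t,i}=n_{t,i}/\beta_t^2 .$$

The *threshold arm* on coordinate $i$ with *step* $\ell$ and *level* $y$ is $[\sqrt\ell f_i,\sqrt{\ell/y}]$. Playing it adds $\ell$ to $n_{t,i}$. Its bonus $B_t$ equals its gap times $\sqrt{y/z_{t,i}}$, so it is attractive while $z_{t,i}<y$.

### 4.2 Probes

Fix an extremal pair $(r,b)$ and a large number $T_1$. For $k\ge1$ define

$$T_{k+1}=T_k^2,\quad N_k=(\log T_k)^4,\quad H_k=\frac{T_k}{N_k^5},\quad g_k=N_k^3\,T_{k+1}^{-b},\quad \pi_k=N_k^{-7}\,T_{k+1}^{2b-1}.$$

*Probe $k$* is a context of probability $\pi_k$. It offers the clock arm and a threshold arm on coordinate 1 with gap $g_k$, which we call the *probe arm*.

Informally, take $p=1/2$ and $r=0$, and ignore logarithms. A probe of gap $g$ then has probability $g$. If its arm is unattractive, softmax stops playing it by time $g^{-2}$, at a total cost of order one. If it is attractive, it stays so for about $g^{-2}$ plays, because each play adds only about $g^2$ to $A_{t,11}$. These plays take $H=g^{-3}$ rounds and cost $H^{1/3}$.

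### 4.3 Relays

When $\sigma>0$, the width $\beta_t$ diverges. This forces $A_{t,11}$ to grow, which dilutes the initial difference. We therefore need the run that knows *less* about coordinate 1 to choose the *less* informative arm.

A relay achieves this with two arms. The *decoy* is a threshold arm on coordinate 1. The *writer* carries much more information about coordinate 1. It also has a still larger component on a random *ballast* coordinate. Under the square root in $B_t$, this component makes the writer's bonus almost insensitive to $A_{t,11}$.

A run with small $A_{t,11}$ therefore prefers the decoy and stays behind, while a run with large $A_{t,11}$ prefers the writer and moves ahead. Separate *timer* contexts explore the ballast coordinates and disable the writer before the lagging run catches up. Appendix D gives the parameters.

## 5 THEORETICAL GUARANTEES

**A bound across interfaces.** The first theorem is the instance-wise guarantee that does hold.

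**Theorem 1 (Comparison of interfaces).** *Suppose Assumption 1 holds. If $p\le1/2$, there is a deterministic number $\rho_0$, independent of the interface, such that for every $v\in\mathcal V$,*

$$\rho_0\le\rho(v)\le\bar\rho(v)\le F_p(\rho_0)\qquad\text{almost surely}.$$

*Hence any two interfaces satisfy $\bar\rho(v')\le F_p(\bar\rho(v))$ and, almost surely, $\rho(v')\le F_p(\rho(v))$. If $p>1/2$, then $\rho(v)\le\bar\rho(v)\le1/2$ almost surely.*

At $p=1/2$ and $r\le1/2$, the bound is $F_{1/2}(r)=1/(3-2r)$.

**Tightness in expectation.** Without noise, the probes alone attain the bound.

**Theorem 2 (Noiseless separation).** *Let $\sigma=0$, $d\ge3$ and $p\in(0,\infty]$, and let $(r,b)$ be extremal for $p$. Let $v^+,v^-\in\mathcal V$ satisfy $v_i^+<v_i^-$ for some $i$. There is a stationary instance with $K=2$ such that $\mathbb ER_H(v^+)=O(H^r)$, while*

$$\mathbb ER_H(v^-)\ge H^b/\log^{37}H\qquad\text{for all }H\in\{H_2,H_3,\dots\}.$$

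**Tightness under noise.** Relays extend the separation to every noise level.

**Theorem 3 (Noisy separation).** *Let $\sigma\ge0$ and $p\in(0,\infty]$, and let $(r,b)$ be extremal for $p$. Let $\max\{\alpha,0.95\}\le w<1$, and let $(v^+,v^-)$ be either $(\mathbf 1,w\mathbf 1)$ or $(w\mathbf 1,\mathbf 1)$. There is $d_0=O((1-w)^{-10})$ with the following property. For all $d\ge d_0$ and $\delta\in(0,1)$, there are a stationary instance with $K=3$ and a constant $C$ such that, for every noise process allowed by Assumption 1:*

1. *With probability at least $1-\delta$, $R_H(v^+)\le C(H^r+\log^6H)$ for all $H\ge1$.*
2. *With probability at least $1-\delta$, $R_H(v^-)\ge H^b/\log^{37}H$ for all $H\in\{H_2,H_3,\dots\}$.*

The two followers in Theorem 3 differ only in their scalar ridge penalties, $\lambda$ and $\lambda/w^2$. In both theorems, Theorem 1 forces the exponents to equal $r$ and $b$ (on the stated events, for Theorem 3). Since $H_{k+1}=H_k^{2+o(1)}$ and regret is nondecreasing, the lower bounds also give regret at least $H^{b/2-o(1)}$ at *all* large horizons.

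## 6 CONCLUSION

The uniform worst-case bound for feature interfaces cannot be upgraded to preservation of the follower's regret rate, however close $\alpha$ is to one. For $p\le1/2$, the function $F_p$ is the best possible substitute. For $p>1/2$, exponent zero under one interface is compatible with the worst-case exponent under another.

Our examples use countably many contexts and very large constants, so they do not describe typical data. Some such structure is needed: with finitely many contexts, every exponent is zero by Proposition 1. We have not shown that the exponents of *expected* regret can differ when $\sigma>0$, or that Theorem 3 holds in small dimension.

## A TECHNICAL STATEMENTS AND PROOF ROADMAP

Appendix B proves Theorem 1 using only Section A.1. Appendices C and D prove Theorems 2 and 3, and are independent of each other.

### A.1 Standard bounds

We use the following consequences of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 10–11). For any $\delta'\in(0,1)$, with probability at least $1-\delta'$, for all $t$,

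$$\|\widehat\theta_t-\theta\|_{A_t}\le\|\Lambda\theta\|_t+\sigma\sqrt{\log\frac{\det A_t}{\det\Lambda}+2\log\frac1{\delta'}} . \tag{1}$$

Here $\|\Lambda\theta\|_t\le\sqrt\lambda\|\theta\|_2/\alpha$, and the log-determinant ratio is at most $d\log(1+(t-1)/(d\lambda))$. In particular, $\|\widehat\theta_t-\theta\|_{A_t}\le\beta_t$ fails with probability at most $\delta_0/(t(t+1))$, and never fails if $\sigma=0$. On every trajectory,

$$\sum_{t\le H}\|\phi_t\|_t^2\le2(1+1/\lambda)\,d\log\big(1+H/(d\lambda)\big). \tag{2}$$

Say that a round has *slack* $u$ if the score of the played arm is at least the maximal score minus $u$. Given the past and the context, round $t$ has slack $u\tau_t$ with probability at least $1-Ke^{-u}$, and slack $0$ with probability at least $1/K$. If $\|\widehat\theta_t-\theta\|_{A_t}\le\beta_t$ and the round has slack $u$, optimism gives

$$\Delta_t\le2\beta_t\|\phi_t\|_t+u. \tag{3}$$

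### A.2 Diagonal approximation

Let $0<\varepsilon\le1/100$. In the setting of Section 4, call round $t$ *$\varepsilon$-accurate* if

$$\big|q_t([u,\Delta])-(B_t(u)-\Delta)\big|\le\varepsilon\,(B_t(u)+\Delta)\qquad\text{for all }u\perp e_2,\ \Delta\ge0 .$$

Let $E_t$ be the matrix with zero diagonal and off-diagonal entries $A_{t,ij}/\sqrt{A_{t,ii}A_{t,jj}}$.

**Lemma 1 (Accuracy).** *Round $t$ is $\varepsilon$-accurate if*

$$\|E_t\|_F\le\varepsilon/3,\qquad \|\widehat\theta_t-\theta\|_{A_t}\le\varepsilon\beta_t/2,\qquad \beta_t\le\varepsilon\theta_0\sqrt{A_{t,22}}/2 .$$

*Proof.* Let $\phi=[u,\Delta]$ and $Z=\beta_t(\sum_i\phi_i^2/A_{t,ii})^{1/2}$. The second condition puts $q_t(\phi)+\Delta$ within a factor $1\pm\varepsilon/2$ of $\beta_t\|\phi\|_t$. The first puts $\beta_t\|\phi\|_t$ within a factor $1\pm\varepsilon/4$ of $Z$. The third gives $B_t(u)\le Z\le B_t(u)+\varepsilon\Delta/2$. Combining these proves the claim. □

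**Lemma 2 (Threshold rule).** *Suppose a threshold arm on coordinate $i$, with level $y$ and gap $\Delta$, is offered in an $\varepsilon$-accurate round $t$ with slack $\varepsilon\Delta/10$. If it is played, then $z_{t,i}\le(1+5\varepsilon)y$. If a null arm is played, then $z_{t,i}\ge(1-5\varepsilon)y$.*

*Proof.* Null arms have score zero and clock arms have positive score. In the first case, $(1+\varepsilon)\sqrt{y/z_{t,i}}\ge1-1.1\varepsilon$. In the second, $(1-\varepsilon)\sqrt{y/z_{t,i}}\le1+1.1\varepsilon$. Square and rearrange. □

Let $\mathcal T$ be a family of threshold arms on coordinate $i$, with levels at most $y$ and steps at most $\ell$. Suppose Lemma 2 applies to all their plays before time $t$. Considering the last such play gives

$$n_{t,i}\le\max\{n_{1,i},\,(1+5\varepsilon)y\beta_t^2+\ell\}+\big(\text{amount added before $t$ by arms outside }\mathcal T\big). \tag{4}$$

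In an accurate round with $t/4\le A_{t,33}\le2t$, the clock arm satisfies

$$\beta_t/(2\sqrt t)\le q_t(e_3)\le3\beta_t/\sqrt t. \tag{5}$$

### A.3 Context counts and probes

In both constructions, $T_1$ is chosen last and is sufficiently large. Here and in Appendices C and D, $o(\cdot)$ refers to $T_1\to\infty$, uniformly in $k$ and $t$. Times may be real, and the state at time $t$ includes the rounds $s<t$.

Apart from the background and all-null contexts, each context has an index $k\ge1$, and there are $O(d)$ contexts per index. Give the background contexts index 1. Let $\mathcal C$ be the following event: for every context of index $k$ and probability $\pi$, and every $t$ with $\pi t\ge\sqrt{N_k}$, the number of its appearances before $t$ lies in $[0.9\pi t,1.1\pi t]$.

Sample means form a reverse martingale. Doob's inequality therefore bounds the failure probability for one context by $O(N_k^{-1/2})$. Since $N_{k+1}=16N_k$, we get $\mathbb P(\mathcal C)=1-o(1)$. On $\mathcal C$, a context with $\pi t\ge2\sqrt{N_k}$ appears at least $\pi t/4$ times in $[t/2,t)$.

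Put $t_k=T_{k+1}^{(1-b)/(1-r)}$. The exponent equals $b/p\in[2/3,1)$ if $p\le1/2$, and $1/2$ otherwise. Hence $T_k\le t_k\le T_{k+1}$. Since $\pi_kg_k=N_k^{-4}t_k^{r-1}$,

$$\pi_kT_{k+1}g_k^2=\frac1{N_k},\qquad \pi_kg_k\min\{H,t_k\}\le\frac{H^r}{N_k^4},\qquad \frac{\pi_kg_kH_{k+1}}{4}\ge\frac{2H_{k+1}^b}{\log^{37}H_{k+1}} . \tag{6}$$

**Lemma 3 (Probes).** *For $t\ge H_{k+1}/2$,*

$$\tau_t\log t+\beta_t/\sqrt t=o(2^{-k}g_k). \tag{7}$$

*Fix $c>0$. Suppose probe $k$ appears in a round $t$ that has slack $4\tau_t\log t$ and satisfies (5).*

*(a) If $t\ge t_k$ and the probe arm has score at most $-cg_k$, it is not played.*

*(b) If $t\ge H_{k+1}/2$ and the probe arm has score at least $c2^{-k}g_k$, it is played.*

*Proof.* Both terms on the left of (7) are nonincreasing for large $t$. The first is negligible because $p>b$. Since $b\le1/2$, the second is

$$O\big(N_k^{1/8+5/2}\,T_{k+1}^{-1/2}\big)=O\big(N_k^{-3/8}g_k\big)=o(2^{-k}g_k).$$

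This proves (7), and (b) follows from (5).

For (a), if $p\le1/2$, then $\tau_t\log t\le\tau_0N_k^{-3}g_k\log T_{k+1}=o(g_k)$. If $p>1/2$, then $\tau_t\log t=o(\beta_t/\sqrt t)$. In either case the clock arm leads by more than the slack. □

## B PROOF OF THEOREM 1

Let $\Delta_{\min}(x)$ be the smallest positive gap in context $x$, or $\infty$ if there is none. Define

$$P_j=\mathbb P\big(2^{-j-1}<\Delta_{\min}(x)\le2^{-j}\big),\qquad m=\liminf_{j\to\infty}\frac{-\log_2P_j}{j}\in[0,\infty].$$

The number $m$ does not depend on the interface.

**Proposition 1 (Upper bound).** *For every $p$ and $v$, almost surely,*

$$\rho(v)\le\bar\rho(v)\le\max\{1-p(1+m),\ 1/(2+m)\}.$$

*Proof.* The first inequality follows from Markov's inequality and Borel–Cantelli along $H=2^j$, because $R_H$ is nondecreasing.

Take $m'=0$ or $0<m'<m$. Then $\mathbb P(\Delta_{\min}\le u)\le Cu^{m'}$ for all $u>0$. Hence $\mathbb E[\Delta_t\mathbf 1\{\Delta_t\le u\}]\le Cu^{1+m'}$.

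Except on events whose probabilities are summable in $t$, (3) holds with slack $4\tau_t\log t$. Fix $g>0$. In such a round, either $\Delta_t\le\max\{g,8\tau_t\log t\}$, or $g<\Delta_t\le4\beta_t\|\phi_t\|_t$. In the second case, $\Delta_t\le16\beta_t^2\|\phi_t\|_t^2/g$. By (2), for $H\ge2$,

$$\mathbb ER_H\le C+C\sum_{t\le H}(g+\tau_t\log t)^{1+m'}+\frac{C\log^2H}{g}.$$

Choose $g=H^{-1/(2+m')}$ and let $m'$ tend to $m$. □

For the lower bound, we must show that the bonuses of optimal arms cannot suppress softmax errors too strongly.

**Lemma 4 (Optimal directions are explored linearly).** *Let $P$ be the orthogonal projection onto the range of*

$$\Sigma^\star=\mathbb E\sum_{a\text{ optimal in }x}\phi(x,a)\phi(x,a)^\top,$$

*and let $h_t=\operatorname{tr}(PA_t^{-1}P)$. There is a deterministic $C_0$ such that, almost surely, $h_t\le C_0/t$ for all large $t$.*

*Proof.* Assume $P\neq0$. Almost surely every optimal feature $\phi$ lies in the range of $P$, so $\|\phi\|_t^2\le h_t$.

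**Step 1: strict optimism.** By (1), almost surely,

$$\|\widehat\theta_t-\theta\|_{A_t}\le\sqrt\lambda\|\theta\|_2/\alpha+\sigma\sqrt{d\log t+O(1)},$$

with a random finite constant. The radicand in $\beta_t$ is $(d+4)\log t+O(1)$, and $\|\theta\|_2<S$. So there is a deterministic $c>0$ such that eventually $\|\widehat\theta_t-\theta\|_{A_t}\le(1-c)\beta_t$. From then on, every arm satisfies

$$c\beta_t\|\phi\|_t\le q_t(\phi)-\theta^\top\phi\le2\beta_t\|\phi\|_t. \tag{8}$$

**Step 2: useful rounds.** Let $X_t\in[0,h_t]$ be the largest value of $\|\phi\|_t^2$ among the optimal arms of $x_t$. Choose $c_1>0$ with $\Sigma^\star\succeq2Kc_1P$. Given the past, $X_t$ has mean at least $\operatorname{tr}(\Sigma^\star A_t^{-1})/K\ge2c_1h_t$. Thus $X_t\ge c_1h_t$ with conditional probability at least $c_1$.

Call a round *useful* if $X_t\ge c_1h_t$ and it has slack $0$. By the martingale strong law, useful rounds have lower density at least $c_1/K$.

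For any $g>0$, the number of suboptimal plays up to $H$ is at most $R_H/g+\#\{t\le H:\Delta_{\min}(x_t)\le g\}$. Proposition 1 gives $R_H=o(H)$. Letting $g\to0$ shows that suboptimal plays have density zero.

**Step 3: decrease of the trace.** In a late useful round with an optimal play, (8) gives $\|\phi_t\|_t^2\ge c^2c_1h_t/4$. Also $\|\phi_t\|_t^2\le\|PA_t^{-1}\phi_t\|_2$, because $P\phi_t=\phi_t$. By the Sherman–Morrison formula,

$$h_t-h_{t+1}=\frac{\|PA_t^{-1}\phi_t\|_2^2}{1+\|\phi_t\|_t^2}\ge\frac{\|\phi_t\|_t^4}{1+1/\lambda}\ge c_2h_t^2$$

for a deterministic $c_2>0$. So $1/h_t$ increases by at least $c_2$ in these rounds, and it never decreases. The lemma follows. □

**Proposition 2 (Lower bound).** *If $p\le1/2$, then for every $v$, almost surely, $\rho(v)\ge1-p(1+m)$.*

*Proof.* We may assume the right side is positive. Take $m'>m$ with $p(1+m')<1$. Infinitely many $j$ satisfy $P_j\ge2^{-jm'}$. For such a $j$, put $g=2^{-j}$ and $H=\lceil g^{-1/p}\rceil$.

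Let $\mathcal E_t$ be the event that $h_t\le C_0/t$ and $\|\widehat\theta_t-\theta\|_{A_t}\le\beta_t$. It is determined before round $t$, and almost surely holds for all large $t$.

Suppose $H/2<t\le H$, that $\mathcal E_t$ holds, and that $g/2<\Delta_{\min}(x_t)\le g$. Let $\mu^\star$ be the optimal mean reward. Every optimal arm has score at most $\mu^\star+2\beta_t\sqrt{C_0/t}$, and some suboptimal arm has score at least $\mu^\star-g$. A suboptimal arm is therefore played with probability at least

$$\frac1K\exp\Big(-\frac{g+2\beta_t\sqrt{C_0/t}}{\tau_t}\Big)\ge e^{-C\sqrt{\log H}}.$$

The last inequality uses $p\le1/2$.

Thus each event $\{\Delta_t>g/2\}\cup\mathcal E_t^c$ has probability at least $\pi=g^{m'}e^{-C\sqrt{\log H}}$ given the past. The number of these events in $(H/2,H]$ dominates a binomial variable of mean at least $\pi H/2=H^{1-pm'-o(1)}$. By the Chernoff bound and Borel–Cantelli, almost surely, for all large selected $j$,

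$$R_H\ge g\pi H/8=H^{1-p(1+m')-o(1)}.$$

Let $m'$ decrease to $m$. □

*Proof of Theorem 1.* For $p\le1/2$, take $\rho_0=\max\{0,1-p(1+m)\}$. Then $1+m\ge(1-\rho_0)/p$, so $1/(2+m)\le p/(1+p-\rho_0)$. Apply Propositions 1 and 2, and the monotonicity of $F_p$. For $p>1/2$, Proposition 1 suffices. □

## C PROOF OF THEOREM 2

Relabel coordinates so that $v_1^+<v_1^-$. Put $\theta_0=S/2$ and $\kappa_1=\lambda/(v_1^-)^2$. Then $n_{1,1}=1$ under $v^-$, and $n_{1,1}\ge1+4\gamma$ under $v^+$ for some $\gamma\in(0,1/32]$. The width is a constant $\beta$.

The instance consists of the background contexts, the all-null context and the probes. Probe $k$ has level $\nu_k/\beta^2$, where

$$\nu_k=1+2\gamma(1-2^{-k}),\qquad k\ge0 .$$

The probes have total probability $o(1)$ and the probe arms have norm $o(1)$, so Assumption 1 holds.

**Step 1: accuracy.** Let $\mathcal G_t$ be the event that each background context appears at least $t/4$ times before $t$, and that every round $s\le t$ has slack $4\tau_s\log t$. Then $\mathbb P(\mathcal G_t^c)=O(t^{-3})$.

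On $\mathcal G_t$, (2) and (3) give $\sum_{s<t}\Delta_s^2=O(t^{1-c})$ for some $c\in(0,1)$. The only nonzero entry of $A_t$ above the diagonal is $A_{t,12}$, and Cauchy–Schwarz gives $A_{t,12}^2\le A_{t,11}\theta_0^{-2}\sum_{s<t}\Delta_s^2$. Hence $\|E_t\|_F^2=O(t^{-c})$.

Moreover $A_t\succeq(t/4)e_2e_2^\top$, so $\|\widehat\theta_t-\theta\|_{A_t}=\|\Lambda\theta\|_t=O(t^{-1/2})$. These constants do not depend on $T_1$. By Lemma 1, on $\mathcal G_t$ a round $t\ge T_1$ is $t^{-c/3}$-accurate, and it satisfies (5).

**Step 2: the interface $v^+$.** We always have $n_{t,1}\ge1+4\gamma$, whereas $\nu_k\le1+2\gamma$. So for $t\ge t_k$, on $\mathcal G_t$, probe arm $k$ has score at most $-\gamma g_k/2$. By Lemma 3(a) it is not played. By (6),

$$\mathbb ER_H(v^+)\le O(1)+\sum_k\pi_kg_k\min\{H,t_k\}=O(H^r).$$

**Step 3: the interface $v^-$.** Work on $\mathcal C\cap\bigcap_{t\ge T_1}\mathcal G_t$, which has probability $1-o(1)$. We prove by induction that

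$$n_{T_{k+1},1}\le\nu_{k-1}+\gamma2^{-k}=\nu_k-\gamma2^{-k}. \tag{9}$$

Consider the interval $[T_k,T_{k+1})$, or $[1,T_2)$ if $k=1$. At its start, $n_{t,1}\le\nu_{k-1}$.

Suppose probe arm $j<k$ is played in this interval. Then $t\ge T_{j+1}$, so by (7), Lemma 2 applies with $\varepsilon=\gamma2^{-j}/100$. The step of this arm is $o(2^{-j})$. Immediately after the play, the value of $n_{\cdot,1}$ is therefore at most

$$\nu_j+\gamma2^{-j}/8\le\nu_{k-1}+\gamma2^{-k}/4 .$$

By $\mathcal C$ and (6), the probes $j\ge k$ add at most $\sum_{j\ge k}O(1/N_j)=o(2^{-k})$ during the interval. This proves (9).

By (9), throughout $[H_{k+1}/2,H_{k+1})$ probe arm $k$ has bonus $B_t\ge(1+\gamma2^{-k}/3)g_k$. Its score is thus at least $\gamma2^{-k}g_k/4$. By Lemma 3(b), it is played at each of its at least $\pi_kH_{k+1}/4$ appearances there. The event has probability at least $1/2$, so the last inequality in (6) completes the proof. □

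## D PROOF OF THEOREM 3

### D.1 The instance

Write $w^{-2}=1+4\gamma$, so that $(1-w)/2\le\gamma\le1/32$. Set

$$M^2=\frac{2^{13}}{\gamma},\qquad W=\frac{10M^2}{\gamma},\qquad \eta=\frac{\gamma}{W},\qquad \varepsilon=\frac{\eta}{1000},\qquad \theta_0=\frac{\varepsilon S}{2}.$$

The ballast coordinates are $J=\{4,\dots,d\}$. We require $D:=|J|\ge W^2/\varepsilon^2$, which gives $d_0=O(\gamma^{-10})$. The scales, and the resulting initial values for $j\in J$, are as follows.

| Case | $v^+$ | $\kappa_1$ | $\kappa_j$ | $(n_{1,1},n_{1,j})$ under $v^+$ | $(n_{1,1},n_{1,j})$ under $v^-$ |
|---|---|---|---|---|---|
| I | $\mathbf 1$ | $\lambda/w^2$ | $\lambda$ | $(w^2,\ 1)$ | $(1,\ 1+4\gamma)$ |
| II | $w\mathbf 1$ | $\lambda$ | $\lambda/w^2$ | $(1+4\gamma,\ 1)$ | $(1,\ w^2)$ |

Define

$$y_k=\frac{4^{k-1}}{\beta_{T_1}^2},\qquad L_k=y_k\beta_{T_k}^2,\qquad \ell_k=\frac{L_k}{N_k},\qquad \zeta_k=\sqrt{\frac{\ell_k}{y_k}}=\frac{\beta_{T_k}}{\sqrt{N_k}},\qquad U_k=\frac{T_k}{N_k^2}.$$

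The formula for $\beta_t$ gives the following facts.

- For $t\in[H_k,T_kN_k]$, we have $y_k\beta_t^2=(1+o(1))L_k$.
- For $t\ge H_1$, we have $\beta_t=(1+o(1))\beta_{t/2}$, and $\beta_t^2/t$ is decreasing.
- $\beta_{T_{k+1}}^2\le3\beta_{T_k}^2$. Hence $4L_k\le L_{k+1}\le12L_k$. Since $L_1=1$, also $\ell_k\le1/N_1$.

The contexts of index $k$ are probe $k$, with level $2y_k$, and those in the next table. All threshold arms in the table have step $\ell_k$.

| Context | Probability | Arms besides the null arm |
|---|---|---|
| Reset $i\in\{1\}\cup J$ | $N_k^4/T_k$ | threshold arm on $i$ with level $y_k$ |
| Timer $j\in J$ | $8\eta N_k/T_k$ | threshold arm on $j$ with level $(1+3\eta)y_k$ |
| Relay $j\in J$ | $\gamma N_k/(4DT_k)$ | decoy and writer |

The decoy is the threshold arm on coordinate 1 with level $(1+3\gamma)y_k$. The writer is

$$\big[\sqrt{\ell_k}\,(Mf_1+Wf_j),\ (W-\gamma/2)\,\zeta_k\big].$$

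In Case I, the decoy of index 1 is replaced by a null arm. These contexts have total probability $o(1)$. All their suboptimal arms have norm and gap $o(1)$. So Assumption 1 holds.

Fix either interface, and work on the intersection of $\mathcal C$ with the following events.

- For every $k$, no reset of index $k$ appears before $H_k$, and no timer or relay of index $k$ appears before $U_k$.
- Every round $t\ge H_1$ has slack $4\tau_t\log t$.
- Inequality (1) holds with $\delta'=H_1^{-1/2}$.

The first event fails with probability $\sum_kO(1/N_k)=o(1)$, and the others also fail with probability $o(1)$. So the intersection has probability at least $1-\delta$. The rest of the proof is deterministic.

For $t\ge H_k$ the slack is $o(\zeta_k)$. Lemma 2 therefore applies to every reset, timer and decoy offered in an $\varepsilon$-accurate round.

### D.2 All rounds from $H_1$ on are accurate

Let $t^\star$ be the first round $t\ge H_1$ that is not $\varepsilon$-accurate, with $t^\star=\infty$ if there is none. Steps 1 and 2 concern states at times up to $t^\star$ and decisions before $t^\star$. Step 3 shows that $t^\star=\infty$.

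**Step 1: lower bounds on the state.** We claim that

$$z_{t,i}\ge(1-6\varepsilon)y_k\qquad(t\ge U_k,\ i\in\{1\}\cup J), \tag{10}$$

$$z_{t,j}\ge(1+2\eta)y_k\qquad(t\ge T_k,\ j\in J). \tag{11}$$

For (10), reset $i$ of index $k$ appears at least $tN_k^4/(4T_k)$ times in $[t/2,t)$. If its threshold arm is declined once, Lemma 2 and $\beta_t=(1+o(1))\beta_{t/2}$ give (10). Otherwise $n_{t,i}\ge(t/U_k)N_kL_k/4$, whereas $y_k\beta_t^2\le(t/U_k)L_k$. This also gives (10).

The same argument, applied to the timer, proves (11) for $t\ge T_kN_k$. Indeed, if the timer arm is never declined in $[t/2,t)$, then $n_{t,j}\ge2\eta L_kt/T_k$, whereas $y_k\beta_t^2\le2L_kt/(T_kN_k)$.

For $t\in[T_k,T_kN_k]$, note that the timer appears at least $7\eta N_k$ times in $[U_k,T_k)$. If its arm is declined once, apply Lemma 2. Otherwise it adds at least $7\eta L_k$ to the value guaranteed by (10) at time $U_k$. Either way $n_{T_k,j}\ge(1+2.9\eta)L_k$, which proves (11).

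**Step 2: the writer's score.** For $t\ge U_k$, the writer of index $k$ in relay $j$ has bonus

$$B_t=\zeta_k\sqrt{M^2y_k/z_{t,1}+W^2y_k/z_{t,j}} .$$

By (10), the first term under the root is at most $2M^2=\gamma W/5$. Using $\eta W=\gamma$ and $\varepsilon W=\gamma/1000$, we obtain three estimates.

- Always, $(B_t/\zeta_k)^2\le W^2+0.21\gamma W\le(W+0.11\gamma)^2$.
- If $z_{t,j}\ge(1+2\eta)y_k$, then $(B_t/\zeta_k)^2\le W^2-1.7\gamma W\le(W-0.85\gamma)^2$.
- If $z_{t,j}\le(1+\eta/2)y_k$, then $B_t/\zeta_k\ge W-\gamma/4$.

The accuracy error is at most $3\varepsilon W\zeta_k=0.003\gamma\zeta_k$. Subtracting the gap gives

$$q_t(\text{writer})\ \begin{cases}\le0.62\,\gamma\zeta_k&\text{always},\\ \le-0.3\,\gamma\zeta_k&\text{if }z_{t,j}\ge(1+2\eta)y_k,\\ \ge0.2\,\gamma\zeta_k&\text{if }z_{t,j}\le(1+\eta/2)y_k.\end{cases} \tag{12}$$

By (11) and (12), writers of index $k$ are played only in $[U_k,T_k)$. Each relay appears at most $\gamma N_k/(2D)$ times there. These writers therefore add at most $\gamma W^2L_k/(2D)\le\varepsilon^2L_k/64$ to $n_{t,j}$. Summing over indices,

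$$\text{writers of index at most }k\text{ add at most }\varepsilon^2L_k/48\text{ to }n_{t,j},\quad j\in J. \tag{13}$$

**Step 3: closing the induction.** Suppose $t=t^\star$ is finite. We verify the three conditions of Lemma 1. The third holds because $A_{t,22}\ge t/4$.

For the second, choose $k$ with $H_k\le t<H_{k+1}$. By (4) and (13), every $j\in J$ has $n_{t,j}\le2y_k\beta_t^2=O(\log^3t)$. Hadamard's inequality gives

$$\det A_t/\det\Lambda\le(1+t/\lambda)^3\,O(\log^{3D}t)\le t^4 .$$

We have $\beta_t\ge\sqrt\lambda S/\alpha+\sigma\sqrt{d\log t}$ and $d\ge20/\varepsilon^2$. So (1) yields

$$\|\widehat\theta_t-\theta\|_{A_t}\le\frac{\varepsilon\sqrt\lambda S}{2\alpha}+\sigma\sqrt{5\log t}\le\frac{\varepsilon\beta_t}{2}.$$

For the first condition, the only possibly nonzero entries of $E_t$, up to symmetry, are $(1,j)$ for $j\in J$ and $(2,i)$ for $i\in\{1\}\cup J$. Every arm contributing to an entry $(2,i)$ has second coordinate $o(1)$. Cauchy–Schwarz and $A_{t,22}\ge t/4$ then give $E_{t,2i}=o(1)$.

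Let $\mathcal W_j$ be the set of rounds before $t$ in which a writer with ballast $j$ was played. These sets are disjoint, so Cauchy–Schwarz gives

$$\sum_{j\in J}E_{t,1j}^2\le\sum_{j\in J}\frac{\sum_{s\in\mathcal W_j}\phi_{s,1}^2}{A_{t,11}}\cdot\frac{\sum_{s\in\mathcal W_j}\phi_{s,j}^2}{A_{t,jj}}\le\max_{j\in J}\frac{\sum_{s\in\mathcal W_j}\phi_{s,j}^2}{A_{t,jj}}\le\frac{\varepsilon^2}{24}.$$

For the last inequality, take the largest $k'$ with $U_{k'}\le t$, and combine (13) with $n_{t,j}\ge L_{k'}/2$ from (10). If there is no such $k'$, the sums are empty.

Thus $\|E_t\|_F^2\le\varepsilon^2/12+o(1)\le\varepsilon^2/9$. Round $t^\star$ is accurate, a contradiction. Hence (5) and (10)–(13) hold throughout.

### D.3 The two runs separate

**Step 4: probes barely change the state.** For $t\ge T_{k+1}$, (10) gives $z_{t,1}>3y_k$. By (7) and Lemma 2, probe arm $k$ is not played then. Before $T_{k+1}$, it adds at most $2\pi_kT_{k+1}\cdot2y_kg_k^2=4y_k/N_k$ to $n_{t,1}$. All probes together therefore add $o(1)$ over all time.

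**Step 5: the interface $v^-$.** We show that no writer is ever played. Suppose the first such play has index $k$, ballast $j$ and time $t\in[U_k,T_k)$.

In Case I with $k=1$, we have $n_{t,j}\ge1+4\gamma$. So $z_{t,j}\ge(1+2\eta)y_1$, and (12) rules out the play.

Otherwise the decoy is present. Apply (4) on coordinate 1 to the resets of index at most $k$ and the decoys of index less than $k$. Their levels are at most $y_k$, and $n_{1,1}=1$. The decoy of index $k$ has added at most $(\gamma N_k/2)\ell_k=\gamma L_k/2$, and the probes have added $o(1)$. Hence $z_{t,1}\le(1+\gamma)y_k$. The decoy's score is at least

$$\big[(1+\gamma)^{-1/2}-(1+3\gamma)^{-1/2}-3\varepsilon\big]\zeta_k\ge0.8\,\gamma\zeta_k .$$

By (12), this exceeds the writer's score by more than the slack, a contradiction.

Now apply (4) to all resets and decoys on coordinate 1 of index at most $k$. For $t\in[H_{k+1}/2,H_{k+1})$ it gives $z_{t,1}\le(1+4\gamma)y_k\le9y_k/8$. So probe arm $k$ has bonus at least $4g_k/3$ and score at least $g_k/4$. By Lemma 3(b), it is played at every appearance in this interval. The event $\mathcal C$ and (6) give

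$$R_{H_{k+1}}(v^-)\ge\pi_kg_kH_{k+1}/4\ge H_{k+1}^b/\log^{37}H_{k+1}.$$

This proves the second claim of the theorem.

**Step 6: the interface $v^+$.** We prove by induction on $k$ that

$$n_{T_k,1}\ge16L_k. \tag{14}$$

Let $t\in[U_k,T_k/64)$ and $j\in J$. Apply (4) on coordinate $j$ to the resets of index at most $k$ and the timers of index less than $k$. Here $n_{1,j}=1$. The timer of index $k$ has added at most $\eta L_k/4$, and (13) bounds the contribution of the writers. Hence $z_{t,j}\le(1+\eta/2)y_k$. By (12), a relay of index $k$ appearing at time $t$ does not lead to a null play.

Nor does it lead to a decoy play. In Case I with $k=1$, there is no decoy. Otherwise $n_{t,1}\ge(1+4\gamma)L_k$. For $k=1$ this holds initially, and for $k\ge2$ it follows from $16L_{k-1}\ge4L_k/3$. Lemma 2 then excludes the decoy.

So the writer is played whenever a relay of index $k$ appears in $[U_k,T_k/64)$. There are at least $\gamma N_k/512$ such rounds, and each adds $M^2\ell_k$ to $n_{t,1}$. This proves (14).

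**Step 7: regret under $v^+$.** For $t\in[T_k,T_{k+1}]$, (14) gives $z_{t,1}\ge16y_k/3$. So probe arm $k$ has score at most $-g_k/4$. By Lemma 3(a) and Step 4, it is never played from time $t_k$ on. By $\mathcal C$ and (6), the regret from probes up to time $H$ is

$$O\Big(\sum_kg_k\big(\pi_k\min\{H,t_k\}+\sqrt{N_k}\big)\Big)=O(H^r).$$

The other suboptimal arms offered by time $H$ have indices with $H_k\le H$, and there are $O(\log\log H)$ such indices. By Lemma 2, each reset arm, timer arm or decoy of index $k$ is played at most $1+2y_k\beta_H^2/\ell_k=O(\log^5H)$ times. Writers of index $k$ are played at most $N_k$ times in total. Each play costs at most one, so these arms contribute $O(\log^6H)$. This proves the first claim. □
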